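\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\convw}{\rightharpoonup^*}

\title{A short convergence proof for quasi-solutions\\ in non-reflexive Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clason and Klassen proved that quasi-solutions of a linear ill-posed problem in a dual space converge weakly* if the radius is chosen by the discrepancy principle, and they characterized the convergent choices of the radius. We give short, self-contained proofs of both results. The first becomes a direct consequence of uniqueness once one bounds the quasi-solutions instead of their radii, and it then no longer requires the operator to have dense range. A single rescaling inequality gives both the existence of an admissible radius and the sufficiency part of the characterization.
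\end{abstract}

\section{Introduction}

Let $U=X^*$ be the dual of a separable real normed space $X$, let $Y$ be a uniformly convex real Banach space, and let $A:U\to Y$ be linear and injective with range $R(A)$. The task is to approximate the solution $u^\dagger$ of $Au=y$ from data $y^\delta$ with $\norm{y^\delta-y}_Y\le\delta$. The \emph{method of quasi-solutions}, or \emph{Ivanov regularization}, uses the minimizer $u_\rho^\delta$ of
\begin{equation}\label{eq:ivanov}
    \min_{u\in M_\rho}\norm{Au-y^\delta}_Y,
    \qquad M_\rho:=\{u\in U:\norm{u}_U\le\rho\}.
\end{equation}
The main theorem of Clason and Klassen \cite[Thm.~3.5]{CK} states that $u_\rho^\delta\convw u^\dagger$ as $\delta\to0$ whenever the radius $\rho$ satisfies, for a fixed $\tau>1$, the \emph{discrepancy principle}
\begin{equation}\label{eq:dp}
    \delta\le\norm{Au_\rho^\delta-y^\delta}_Y\le\tau\delta.
\end{equation}
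They deduce it from a characterization \cite[Prop.~3.3]{CK}: for an ill-posed problem, a sequence of radii gives convergence exactly when it is bounded and its lower limit is at least $\norm{u^\dagger}_U$. We prove these results as Theorems~\ref{thm:dp} and~\ref{thm:char}, including the existence of the quasi-solutions and of the radius.

The proof in \cite{CK} works by controlling the radii. Following \cite{DI}, an argument with nested weakly compact sets shows that the minimal residual takes every value in $(0,\norm{y^\delta}_Y)$. From this argument the authors obtain that quasi-solutions lie on the boundary of $M_\rho$, and then that the minimal residual is strictly decreasing and continuous in $\rho$. These facts, together with continuity in the data, are used to prove the characterization and to verify its two conditions for \eqref{eq:dp}.

Our observation is that the radii need not be controlled. Under the lower bound in \eqref{eq:dp}, uniqueness of the minimizer leaves only two possibilities:
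\begin{equation}\label{eq:alternative}
    \rho<\norm{u^\dagger}_U\qquad\text{or}\qquad u_\rho^\delta=u^\dagger.
\end{equation}
In both cases $\norm{u^\delta_\rho}_U\le\norm{u^\dagger}_U$, and weak* compactness finishes the convergence proof. None of the intermediate results just listed enters, and neither does the density of $R(A)$ assumed in \cite{CK}. An admissible radius exists because rescaling shows the minimal residual to be Lipschitz continuous in $\rho$.

We turn to earlier work. The method is due to Ivanov \cite{Iva}, and its classical theory can be found in \cite{IVT}. Apart from \cite{CK}, the closest work is that of Kaltenbacher and Klassen \cite{KK}, which also covers nonlinear problems. They derive convergence from boundedness and vanishing residuals \cite[Thm.~2.5]{KK} and find the radius by the intermediate value theorem \cite[Thm.~2.3, step~4]{KK}; we follow them in both respects. However, they too bound the radii, and for this they make the lower inequality in \eqref{eq:dp} strict, which excludes the classical choice of a residual equal to $\delta$. Their proof of continuity in $\rho$ combines rescaling with compactness, uniqueness of minimizers, and a subsequence argument, whereas rescaling alone suffices here. The later paper \cite{KKP} takes continuity and the boundary property from \cite{CK}. A comparison with $u^\dagger$ by uniqueness already occurs in the proof of \cite[Thm.~3.5]{CK}, where it is combined with the boundary property to bound $\rho$. The individual tools below are thus known, and the contribution of this note is the shorter route through \eqref{eq:alternative}.

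Section~\ref{sec:quasi} constructs quasi-solutions and proves the rescaling inequality. Section~\ref{sec:reg} treats stability, the two theorems on parameter choice, and convergence rates.

\section{Quasi-solution as limit of minimizing sequences}\label{sec:quasi}

Weak* convergence in $U$ means pointwise convergence on $X$. We use the sequential Banach--Alaoglu theorem, by which every bounded sequence in $U$ has a weakly* convergent subsequence, and the elementary implication
\begin{equation}\label{eq:lsc}
    v_n\convw v\quad\Longrightarrow\quad\norm{v}_U\le\liminf_{n\to\infty}\norm{v_n}_U.
\end{equation}
Our standing hypothesis is \cite[Assumption~2.1]{CK} without the density of the range.

\begin{assumption}\label{ass}
The linear operator $A:U\to Y$ is injective, bounded, and closed in the sense that $v_n\convw v$ and $Av_n\to z$ imply $Av=z$.
\end{assumption}

Compactness enters only through the following weak* form of Tikhonov's theorem on continuity of the inverse \cite{Tik}.

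\begin{lemma}\label{lem:compact}
If $\{v_n\}\subset U$ is bounded and $Av_n\to z$, then $z\in R(A)$ and $v_n\convw A^{-1}z$.
\end{lemma}
\begin{proof}
Every subsequence has a further subsequence with a weak* limit $v$. Closedness gives $Av=z$, so by injectivity all these limits coincide. Hence the whole sequence converges to $v$.
\end{proof}

For $\rho\ge0$ and $z\in Y$, define the \emph{distance function}
\begin{equation}\label{eq:d}
    d(\rho,z):=\inf_{v\in M_\rho}\norm{Av-z}_Y.
\end{equation}
A minimizer is called a \emph{quasi-solution} for $(\rho,z)$. We obtain it by the classical argument for nearest points in uniformly convex spaces. Recall that uniform convexity means that for $a,b$ in the unit ball of $Y$, $\norm{\frac12(a+b)}_Y\to1$ forces $\norm{a-b}_Y\to0$.

\begin{theorem}\label{thm:exist}
Each pair $(\rho,z)\in[0,\infty)\times Y$ has exactly one quasi-solution, and every minimizing sequence for \eqref{eq:d} converges weakly* to it.
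\end{theorem}
\begin{proof}
Let $\{v_n\}\subset M_\rho$ be a minimizing sequence, and put $r_n:=Av_n-z$ and $d:=d(\rho,z)$. Then $\norm{r_n}_Y\to d$, and $\norm{\frac12(r_n+r_m)}_Y\ge d$ because $M_\rho$ is convex. It follows that $\{r_n\}$ is a Cauchy sequence: this is clear for $d=0$, and for $d>0$ we apply uniform convexity to $r_n$ and $r_m$ divided by $\max\{\norm{r_n}_Y,\norm{r_m}_Y\}$.

By Lemma~\ref{lem:compact} and \eqref{eq:lsc}, there is $v\in M_\rho$ with $v_n\convw v$ and $Av_n\to Av$. Thus $v$ is a minimizer. A sequence alternating between two minimizers is minimizing and hence converges, so the two coincide.
\end{proof}

We need only one inequality for the distance function. Write $t_+:=\max\{t,0\}$.

\begin{lemma}\label{lem:scale}
For all $\rho,\sigma\ge0$ and $z\in Y$,
\begin{equation}\label{eq:scale}
    d(\rho,z)\le d(\sigma,z)+\norm{A}(\sigma-\rho)_+.
\end{equation}
In particular, $\rho\mapsto d(\rho,z)$ is Lipschitz continuous.
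\end{lemma}
\begin{proof}
If $\sigma\le\rho$, then $M_\sigma\subset M_\rho$. If $\sigma>\rho$, every $v\in M_\sigma$ is within distance $\sigma-\rho$ of $\frac\rho\sigma v\in M_\rho$, so the two residual norms differ by at most $\norm{A}(\sigma-\rho)$. Take the infimum over $v$.
\end{proof}

\section{Regularization and choice of the radius}\label{sec:reg}

\subsection{Stability and exact data}

The regularization properties \cite[Thms.~3.1, 3.2]{CK} are not needed below, but they follow at once from Theorem~\ref{thm:exist}. Let $z_n\to z$, and let $v_n$ and $v$ be the quasi-solutions for $(\rho,z_n)$ and $(\rho,z)$. Then
\[
    \norm{Av_n-z}_Y\le\norm{Av-z_n}_Y+\norm{z_n-z}_Y\le d(\rho,z)+2\norm{z_n-z}_Y,
\]
so $\{v_n\}$ is a minimizing sequence for $(\rho,z)$ and $v_n\convw v$. For exact data $Au^\dagger$, the quasi-solution equals $u^\dagger$ as soon as $\rho\ge\norm{u^\dagger}_U$.

\subsection{Choice of the radius}

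Fix $y=Au^\dagger$ and set $\rho^\dagger:=\norm{u^\dagger}_U$. Let $\delta_n\ge0$ tend to zero, and call $\{y_n\}\subset Y$ a \emph{data sequence} if $\norm{y_n-y}_Y\le\delta_n$ for all $n$. Given a data sequence and radii $\rho_n\ge0$, let $u_n$ be the quasi-solution for $(\rho_n,y_n)$. Since $u^\dagger\in M_{\rho^\dagger}$, we have
\begin{equation}\label{eq:feasible}
    d(\rho^\dagger,y_n)\le\delta_n.
\end{equation}

We first prove the characterization. Its necessity part uses two textbook facts: weakly* convergent sequences in the dual of a Banach space are bounded (Banach--Steinhaus theorem), and a bounded linear bijection between Banach spaces has a bounded inverse (bounded inverse theorem).

\begin{theorem}\label{thm:char}
Consider the conditions
\[
    \text{\rm(i)}\quad\sup_n\rho_n<\infty,
    \qquad\qquad
    \text{\rm(ii)}\quad\liminf_{n\to\infty}\rho_n\ge\rho^\dagger.
\]
\begin{enumerate}[label={\rm(\alph*)}]
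    \item If {\rm(i)} and {\rm(ii)} hold, then $u_n\convw u^\dagger$.
    \item If $u_n\convw u^\dagger$, then {\rm(ii)} holds. If in addition $X$ is complete, $R(A)$ is dense, and $y_n\notin R(A)$ for all $n$, then {\rm(i)} holds as well.
    \item Let $X$ be complete, $R(A)$ dense, $A$ not continuously invertible, and $\delta_n>0$ for all $n$. Then given radii $\{\rho_n\}$ yield $u_n\convw u^\dagger$ for every data sequence if and only if {\rm(i)} and {\rm(ii)} hold.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By \eqref{eq:scale} with $\sigma=\rho^\dagger$ and by \eqref{eq:feasible},
\begin{equation}\label{eq:residual}
    \norm{Au_n-y}_Y\le d(\rho_n,y_n)+\delta_n\le2\delta_n+\norm{A}(\rho^\dagger-\rho_n)_+.
\end{equation}
Thus (ii) gives $Au_n\to y$. By (i), $\{u_n\}$ is bounded, and Lemma~\ref{lem:compact} applies.

(b) Condition (ii) follows from \eqref{eq:lsc} and $\norm{u_n}_U\le\rho_n$. If $\norm{u_n}_U<\rho_n$, then $u_n$ is a local, hence global, minimizer of the convex function $u\mapsto\norm{Au-y_n}_Y$ on $U$. When $R(A)$ is dense, the infimum of this function is zero, and so for any data
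\begin{equation}\label{eq:boundary}
    \norm{u_n}_U=\rho_n\qquad\text{or}\qquad Au_n=y_n.
\end{equation}
For $y_n\notin R(A)$ we therefore have $\rho_n=\norm{u_n}_U$, and these norms are bounded by the Banach--Steinhaus theorem.

(c) Sufficiency is (a). For necessity, the bounded inverse theorem provides a unit vector $e\in Y\setminus R(A)$. Apply (b) to $y_n:=y+\delta_ne$.
\end{proof}

The boundary property \eqref{eq:boundary} is \cite[Cor.~2.6]{CK}; for Hilbert spaces, see \cite[Prop.~2.2]{NR}.

\begin{remark}
The statement of \cite[Prop.~3.3]{CK} leaves two points implicit, and the necessity of (i) is false without them.

First, the data must be restricted or quantified over: $y_n=y$ and $\rho_n=\rho^\dagger+n$ give $u_n=u^\dagger$. Part (b) treats data outside $R(A)$, as in the introduction of \cite{CK}, and part (c) is the version established by the proof given there. For an arbitrary fixed data sequence, with $X$ complete and $R(A)$ dense, \eqref{eq:boundary} gives $\norm{u_n}_U=\min\{\rho_n,\norm{A^{-1}y_n}_U\}$, where $\norm{A^{-1}y_n}_U:=\infty$ if $y_n\notin R(A)$. The same proof then shows that $u_n\convw u^\dagger$ if and only if these minima are bounded and (ii) holds.

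Second, the Banach--Steinhaus theorem, also invoked in \cite{CK}, needs a complete predual. Let $X$ be the space of finitely supported sequences with the $\ell^2$ norm, let $U=Y=\ell^2$, and let $A$ divide the $k$th component by $k$. For $\rho_n=\rho^\dagger+n$ and any data sequence, \eqref{eq:residual} gives componentwise convergence $u_n\to u^\dagger$, which here is weak* convergence. One can always replace $X$ by its completion. This preserves Assumption~\ref{ass} and changes neither $U$ nor the convergence of bounded sequences.
\end{remark}

We come to the main theorem. Its proof is independent of Theorem~\ref{thm:char} and needs neither density of $R(A)$ nor completeness of $X$.

\begin{theorem}\label{thm:dp}
Let Assumption~\ref{ass} hold and let $\tau\ge1$.
\begin{enumerate}[label={\rm(\alph*)}]
    \item A radius $\rho_n\ge0$ with
    \begin{equation}\label{eq:dpn}
        \delta_n\le\norm{Au_n-y_n}_Y\le\tau\delta_n
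    \end{equation}
    exists if and only if $\norm{y_n}_Y\ge\delta_n$. For $y\ne0$, this is the case for all large $n$.
    \item For every choice of radii satisfying \eqref{eq:dpn}, we have $\norm{u_n}_U\le\rho^\dagger$ and $u_n\convw u^\dagger$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The condition is necessary because $d(\rho_n,y_n)\le d(0,y_n)=\norm{y_n}_Y$. If it holds, then $d(0,y_n)\ge\delta_n\ge d(\rho^\dagger,y_n)$ by \eqref{eq:feasible}. Lemma~\ref{lem:scale} and the intermediate value theorem give $\rho_n\in[0,\rho^\dagger]$ with $d(\rho_n,y_n)=\delta_n$. The last claim follows from $\norm{y_n}_Y\to\norm{y}_Y$.

(b) If $\rho_n\ge\rho^\dagger$, then $u^\dagger\in M_{\rho_n}$ and
\[
    \norm{Au^\dagger-y_n}_Y\le\delta_n\le\norm{Au_n-y_n}_Y,
\]
so $u_n=u^\dagger$ by uniqueness. Otherwise $\norm{u_n}_U\le\rho_n<\rho^\dagger$. In both cases,
\begin{equation}\label{eq:bounds}
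    \norm{u_n}_U\le\rho^\dagger\qquad\text{and}\qquad\norm{Au_n-y}_Y\le(\tau+1)\delta_n,
\end{equation}
and Lemma~\ref{lem:compact} gives $u_n\convw u^\dagger$.
\end{proof}

\begin{remark}
If $R(A)$ is dense and all $\delta_n>0$, we also recover the observation in \cite{CK} that $\rho_n\to\rho^\dagger$ from below. Indeed, \eqref{eq:boundary}, \eqref{eq:dpn} and \eqref{eq:bounds} give $\rho_n=\norm{u_n}_U\le\rho^\dagger$, and \eqref{eq:lsc} gives $\liminf_n\rho_n\ge\rho^\dagger$.

Without density, the radii can be unbounded. For $A:\R\to\R^2$, $Au=(u,0)$, with the Euclidean norm and $y_n=(u^\dagger,\delta_n)$, every $\rho_n\ge|u^\dagger|$ satisfies \eqref{eq:dpn}. Theorem~\ref{thm:dp} therefore cannot be proved in this generality by bounding the radii.
\end{remark}

\subsection{Rates in the Bregman distance}

The bounds \eqref{eq:bounds} are all that the usual rate argument requires; see \cite[Prop.~3.6]{CK} and \cite[Thm.~2.8]{KK}. The rate thus also holds without density of $R(A)$.

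\begin{corollary}
Let the radii satisfy \eqref{eq:dpn}, and suppose that $\xi=A^*w$ with $w\in Y^*$ is a subgradient of $\norm{\cdot}_U$ at $u^\dagger$. Then the Bregman distance satisfies
\[
    \norm{u_n}_U-\norm{u^\dagger}_U-\langle\xi,u_n-u^\dagger\rangle\le(\tau+1)\norm{w}_{Y^*}\,\delta_n.
\]
\end{corollary}
\begin{proof}
Use $\langle\xi,u_n-u^\dagger\rangle=\langle w,Au_n-y\rangle$ and \eqref{eq:bounds}.
\end{proof}

\section{Conclusion}

Convergence of quasi-solutions under the discrepancy principle follows from uniqueness of the minimizer and weak* compactness of balls. The existence of an admissible radius and the sufficiency of the two conditions on the radii need in addition only the rescaling inequality \eqref{eq:scale}. Density of the range is used solely to pass from bounds on the quasi-solutions to bounds on the radii.

\begin{thebibliography}{9}

\bibitem{CK}
C.~Clason and A.~Klassen, Quasi-solution of linear inverse problems in non-reflexive Banach spaces, \emph{J. Inverse Ill-Posed Probl.} 26 (2018), doi:10.1515/jiip-2018-0026. Numbering as in arXiv:1803.10168.

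\bibitem{DI}
I.~N.~Dombrovskaya and V.~K.~Ivanov, On the theory of certain linear equations in abstract spaces, \emph{Sibirsk. Mat. Zh.} 6 (1965), 499--508.

\bibitem{Iva}
V.~K.~Ivanov, On linear problems which are not well-posed, \emph{Dokl. Akad. Nauk SSSR} 145 (1962), 270--272.

\bibitem{IVT}
V.~K.~Ivanov, V.~V.~Vasin, and V.~P.~Tanana, \emph{Theory of Linear Ill-Posed Problems and its Applications}, VSP, Utrecht, 2002.

\bibitem{KK}
B.~Kaltenbacher and A.~Klassen, On convergence and convergence rates for Ivanov and Morozov regularization and application to some parameter identification problems in elliptic PDEs, \emph{Inverse Problems} 34 (2018), 055008. Numbering as in arXiv:1801.10181.

\bibitem{KKP}
B.~Kaltenbacher, A.~Klassen, and M.~L.~Previatti de Souza, The Ivanov regularized Gauss--Newton method in Banach space with an a posteriori choice of the regularization radius, \emph{J. Inverse Ill-Posed Probl.} 27 (2019), doi:10.1515/jiip-2018-0093; arXiv:1910.01811.

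\bibitem{NR}
A.~Neubauer and R.~Ramlau, On convergence rates for quasi-solutions of ill-posed problems, \emph{Electron. Trans. Numer. Anal.} 41 (2014), 81--92.

\bibitem{Tik}
A.~N.~Tikhonov, On the stability of inverse problems, \emph{Dokl. Akad. Nauk SSSR} 39 (1943), 195--198.

\end{thebibliography}
\end{document}
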